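\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{A Short Proof of Predefined-Time Leaderless Consensus Under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

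\begin{abstract}
Gopikannan, Kumar, and Sinha showed that a switching sliding-mode protocol brings second-order agents to position and velocity agreement once a prescribed amount of attack-free communication time has elapsed. Their theorem assumes known dynamics, bounded disturbances, a strongly connected directed graph, denial-of-service (DoS) blackouts of bounded duration and frequency, and explicit gain conditions. This note gives a short, self-contained proof of the full theorem, with the same gain conditions and convergence rates. Only the interval following the last attack before the deadline needs a Lyapunov analysis. On that interval we take the consensus correction itself as a state variable, and one differential inequality yields every assertion. No Lyapunov estimate during blackouts, jump estimate, or induction over attacks is required. Under the same hypotheses, we also show that the correction tends to zero at the endpoint value $c=2$ of the time-scaling gain, where the original theorem gives only boundedness.
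\end{abstract}

\section{Introduction}\label{sec:introduction}
A team that must agree by a deadline is especially exposed to denial-of-service (DoS) attacks. While the links are down, second-order agents keep moving and cannot observe their disagreement. A convergence proof might therefore be expected to weigh the loss incurred in each blackout against the progress made between blackouts. This note concerns a protocol for which that comparison is unnecessary.

For directed networks without attacks, the work in \cite{yu} analyzed second-order consensus by weighting the agents with the left null vector of the graph Laplacian. The authors in \cite{song} obtained regulation at a prescribed time by multiplying the state by a function that diverges at that time and stabilizing the scaled state. Diverging gains were applied to consensus and containment in \cite{wang}.

Constraints on the duration and frequency of DoS attacks were used in \cite{depersis} to preserve input-to-state stability. Estimates that alternate between attacked and attack-free intervals also support resilient fixed-time designs \cite{cao}. For leader-following networks, the authors in \cite{ye} introduced a realistic settling time, which postpones the deadline by the time lost to attacks, together with a gain that pauses during each attack. Gopikannan, Kumar, and Sinha \cite{gks} combined that gain with a sliding-mode law. Their main theorem gives leaderless consensus of second-order agents with known dynamics and bounded disturbances, over a strongly connected digraph, under such attack constraints and explicit gain conditions.

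The only proof of that theorem known to us is the one in \cite{gks}. It bounds the decay of a Lyapunov function between attacks, its growth during attacks, and its jumps at the switching instants. An induction then assembles these bounds over the attack history. The outcome of this accounting enters the theorem only as a finite constant, since the diverging gain removes any finite disagreement that remains after the last attack.

This note makes three contributions, all under the hypotheses of \cite[Theorem~1]{gks}. First, we replace the blackout estimate, the jump estimates, and the induction by the fact that a system of linear growth has no finite escape time. Second, we use the consensus correction as a state variable, so that its boundedness and both agreement limits follow from the monotonicity of one quadratic form with constant coefficients. Third, we deduce that the correction vanishes at the deadline for every $c\geq2$, rather than only for $c>2$.

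The tools are not new. State scaling is the idea of \cite{song}. Our quadratic form is a rescaling of the attack-free Lyapunov function of \cite{gks}, and we treat the sign term as that paper does. The existence of a final attack-free interval is also noted in \cite{gks}. The simplification comes from starting the analysis there.

\section{Background and Problem Formulation}
We keep the setting and most of the notation of \cite{gks}. There are $N\geq2$ agents on a digraph $\mathcal{G}$ with weights $a_{ij}\geq0$ and $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ hears agent $j$. The Laplacian acts by $(\Lap\bz)_i=\sum_j a_{ij}(z_i-z_j)$.

\begin{assumption}\label{asm:graph}
The digraph $\mathcal{G}$ is strongly connected.
\end{assumption}

The following standard facts (see \cite{yu}) define the constants in the gain condition. They are quoted without proof in \cite{gks}; we prove them for completeness.

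\begin{lemma}\label{lem:graph}
Under Assumption~\ref{asm:graph}, $\ker\Lap=\operatorname{span}\{\mathbf{1}_N\}$, and there is a unique positive vector $\bxi$ with $\bxi^\top\Lap=\mathbf{0}^\top$ and $\bxi^\top\mathbf{1}_N=1$. With $\Xi=\operatorname{diag}(\bxi)$ and $\hat{\Lap}=(\Xi\Lap+\Lap^\top\Xi)/2$,
\[
a(\hat{\Lap}):=\min\{\bz^\top\hat{\Lap}\bz:\ \bxi^\top\bz=0,\ \|\bz\|_2=1\}>0.
\]
\end{lemma}
\begin{proof}
Since $\Lap\mathbf{1}_N=\mathbf{0}$, there is a left null vector $\by\neq\mathbf{0}$. Any such vector satisfies $|y_j|\sum_i a_{ji}\leq\sum_i|y_i|a_{ij}$. The two sides have the same sum over $j$, so equality holds for each $j$. Thus $(|y_j|)_j$ is a left null vector, and by strong connectivity one zero entry would force all entries to vanish. Normalizing gives $\bxi$. A left kernel of dimension at least two would contain a nonzero vector with a zero entry, so $\operatorname{rank}\Lap=N-1$. Finally, $\bxi^\top\Lap=\mathbf{0}^\top$ gives $\bz^\top\hat{\Lap}\bz=\frac12\sum_{i,j}\xi_ia_{ij}(z_i-z_j)^2$. This is positive unless $\bz$ is constant, and no constant vector is feasible in the minimum.
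\end{proof}

We write $\|\bz\|_\Xi^2=\bz^\top\Xi\bz$. The agents have scalar positions and velocities and obey
\begin{equation}\label{eq:agents}
\dot x_i=v_i,\qquad \dot v_i=f_i+b_iu_i+d_i.
\end{equation}
Here $f_i$ and $b_i\neq0$ are known functions of $(x_i,v_i,t)$, and the disturbances are measurable with $|d_i(t)|\leq\bar d$. The stacked vectors are $\bx,\bv,\mathbf{F},\mathbf{u},\mathbf{d}$, and $\mathbf{B}=\operatorname{diag}(b_1,\dots,b_N)$.

Attacks occupy intervals $[t_m^s,t_m^e)$ with $0\leq t_m^s<t_m^e\leq t_{m+1}^s$, and each attack disables every link. Set $\zeta(t)=0$ on these intervals and $\zeta(t)=1$ elsewhere. Let $|\Upsilon_A(0,t)|$ be the time under attack in $[0,t]$, and let $\mathcal{N}_A(0,t)$ count the attacks that begin in $[0,t]$.

\begin{assumption}\label{asm:dos}
For some $\nu_1,\nu_3>1$ and $\nu_2,\nu_4\geq0$, and all $t\geq0$,
\[
|\Upsilon_A(0,t)|\leq t/\nu_1+\nu_2,\qquad \mathcal{N}_A(0,t)\leq t/\nu_3+\nu_4.
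\]
\end{assumption}

Given a prescribed duration $t_c>0$, the attack-free time still to be spent is
\[
r(t):=t_c-\int_0^t\zeta(s)\,ds=t_c+|\Upsilon_A(0,t)|-t.
\]
This function is continuous and nonincreasing, and it is constant during each attack. Its first zero is the realistic settling time $t_c^F$ of \cite{ye,gks}. The duration bound gives $r(t)\leq t_c+\nu_2-(1-1/\nu_1)t$, so
\begin{equation}\label{eq:deadline}
t_c^F=t_c+|\Upsilon_A(0,t_c^F)|\leq\frac{\nu_1(t_c+\nu_2)}{\nu_1-1}.
\end{equation}

\begin{problem*}
Using only local feedback during attacks, ensure for all $i,j$ that
\begin{equation}\label{eq:consensus}
x_i-x_j\to0,\quad v_i-v_j\to0\quad\text{as }t\to(t_c^F)^-.
\end{equation}
\end{problem*}

Solutions are understood in the sense of Filippov. They are locally absolutely continuous, and differential relations are meant almost everywhere. We use the basic existence and continuation theorem \cite[\S7]{filippov}: if the right-hand side is measurable and bounded on compact subsets of $[0,t_c^F)\times\mathbb{R}^{2N}$, then a solution starts from every initial state, and every solution can be continued as long as it stays in a compact subset.

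\section{Main Results}
The protocol of \cite{gks} is built from the disagreements $\bZ_1=\Lap\bx$ and $\bZ_2=\Lap\bv$ and from
\[
\bS=\bZ_2+\gamma\bZ_1,\qquad \gamma(t)=\frac{c}{r(t)}\quad(0\leq t<t_c^F),
\]
with $\gamma(t)=0$ for $t\geq t_c^F$.

\begin{theorem}[{\cite[Theorem~1]{gks}}]\label{thm:main}
Let Assumptions~\ref{asm:graph} and~\ref{asm:dos} hold, let $t_c>0$, and suppose that
\begin{equation}\label{eq:gains}
\kappa:=\frac{k\,a(\hat{\Lap})}{\lambda_{\max}(\Xi)}>1+\frac1c,\quad c\geq2,\quad k_v\geq0,\quad\eta\geq\bar d.
\end{equation}
Let the agents \eqref{eq:agents} be driven by
\begin{equation}\label{eq:control}
\mathbf{u}=-\mathbf{B}^{-1}
\begin{cases}
\mathbf{F}+k\gamma\bS+\eta\sign(\Lap^\top\Xi\bS),&\zeta=1,\\
\mathbf{F}+k_v\bv+\eta\sign(\bv),&\zeta=0.
\end{cases}
\end{equation}
Then every Filippov solution, from any initial state, extends to $[0,t_c^F)$ and satisfies \eqref{eq:consensus}. The consensus correction $k\gamma\bS$ is bounded on $[0,t_c^F)$, and it tends to zero as $t\to(t_c^F)^-$ if $c>2$.
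\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to the last interval.}
On any compact subinterval of $[0,t_c^F)$ the gain $\gamma$ is bounded, so both branches of \eqref{eq:control} give $\|(\dot\bx,\dot\bv)\|_2\leq K(1+\|(\bx,\bv)\|_2)$ for some constant $K$. By Gr\"onwall's inequality, every solution extends to $[0,t_c^F)$.

By \eqref{eq:deadline} and the frequency bound, finitely many attacks begin before $t_c^F$. Each ends strictly before $t_c^F$, because $r$ keeps a constant positive value throughout it. Let $\tau<t_c^F$ be the end of the last one, with $\tau=0$ if there is none. The correction is continuous on $[0,\tau]$, so it suffices to work on $[\tau,t_c^F)$.

There $r=t_c^F-t$, $\dot\gamma=\gamma^2/c$, and $\dot\bv=-k\gamma\bS+\bw$ with $\bw=\mathbf{d}-\eta\boldsymbol{\sigma}$. The vector $\boldsymbol{\sigma}$ is a Filippov value of $\sign(\by)$ at $\by=\Lap^\top\Xi\bS$, so $|\sigma_i|\leq1$ and $\sigma_iy_i=|y_i|$. Hence
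\begin{equation}\label{eq:sign}
\bS^\top\Xi\Lap\bw=\by^\top\mathbf{d}-\eta\|\by\|_1\leq0.
\end{equation}

\emph{Step 2: One inequality.}
Put $\bP=\gamma\bS$ and $\bQ=\gamma^2\bZ_1$, so that $\bP=\gamma\bZ_2+\bQ$. From $\dot\bZ_1=\bZ_2$ and $\dot\bZ_2=\Lap(\bw-k\bP)$ we obtain
\begin{equation}\label{eq:scaled}
\begin{aligned}
\dot\bQ/\gamma&=\bP-\left(1-\tfrac2c\right)\bQ,\\
\dot\bP/\gamma&=\left(1+\tfrac1c\right)\bP-\left(1-\tfrac1c\right)\bQ+\Lap(\bw-k\bP).
\end{aligned}
\end{equation}
Since $\bP$ lies in the range of $\Lap$, we have $\bxi^\top\bP=0$, and therefore $k\bP^\top\Xi\Lap\bP\geq k\,a(\hat{\Lap})\|\bP\|_2^2\geq\kappa\|\bP\|_\Xi^2$. Also $\bP^\top\Xi\Lap\bw\leq0$ by \eqref{eq:sign}. In the derivative of
\[
W=\|\bP\|_\Xi^2+\left(1-\tfrac1c\right)\|\bQ\|_\Xi^2
\]
the terms in $\bP^\top\Xi\bQ$ cancel, and so
\begin{equation}\label{eq:key}
\frac{\dot W}{2\gamma}\leq-\left(\kappa-1-\tfrac1c\right)\|\bP\|_\Xi^2-\left(1-\tfrac2c\right)\left(1-\tfrac1c\right)\|\bQ\|_\Xi^2.
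\end{equation}

By \eqref{eq:gains} the right side is nonpositive. Thus $\bQ$ and the correction $k\bP$ are bounded. Since $\gamma\to\infty$, both $\Lap\bx=\bQ/\gamma^2$ and $\Lap\bv=(\bP-\bQ)/\gamma$ tend to zero. This is \eqref{eq:consensus}, because $\ker\Lap=\operatorname{span}\{\mathbf{1}_N\}$.

Finally, set $\rho=\min\{c\kappa-c-1,\,c-2\}$. Then \eqref{eq:key} gives $\dot W\leq-2\rho W/r$, so $W/r^{2\rho}$ is nonincreasing. If $c>2$, then $\rho>0$, and hence $k\bP\to\mathbf{0}$.
\end{proof}

The bound $W=O(r^{2\rho})$ also gives
\[
k\gamma\bS=O(r^{\rho}),\quad \bZ_2=O(r^{\rho+1}),\quad \bZ_1=O(r^{\rho+2}).
\]
These are the rates derived in \cite{gks}, whose exponent $\bar c$ equals $2\rho+2$. Between attacks, $W=2\gamma^2V$ for the Lyapunov function $V$ of that paper.

The rest of this note is not needed for Theorem~\ref{thm:main}. We first remove the restriction $c>2$ from its last assertion, using the cubing argument behind Tao's version of Barbalat's lemma \cite{tao}.

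\begin{corollary}\label{cor:endpoint}
Under the hypotheses of Theorem~\ref{thm:main}, $k\gamma\bS\to\mathbf{0}$ as $t\to(t_c^F)^-$ for every $c\geq2$.
\end{corollary}
\begin{proof}
By \eqref{eq:key} and $\kappa>1+1/c$, the function $\gamma\|\bP\|_\Xi^2$ is integrable on $[\tau,t_c^F)$. Since $\bP$, $\bQ$, and $\bw$ are bounded, \eqref{eq:scaled} gives $\|\dot\bP\|_\Xi\leq C\gamma$ for some constant $C$. The derivative of $\|\bP\|_\Xi^3$ is then at most $3C\gamma\|\bP\|_\Xi^2$ in absolute value, so $\|\bP\|_\Xi$ has a limit at $t_c^F$. The limit is zero because $\gamma$ is not integrable.
\end{proof}

\begin{remark}
The proof uses Assumption~\ref{asm:dos} only to ensure that $t_c^F$ is finite and is immediately preceded by an attack-free interval. Similarly, $k_v\bv+\eta\sign(\bv)$ may be replaced by any measurable feedback of at most linear growth in the state, including zero. Theorem~\ref{thm:main}, Corollary~\ref{cor:endpoint}, and the exponent $\rho$ are unaffected.
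\end{remark}

\begin{remark}
The induction in \cite{gks} produces an explicit constant that depends on the attack history. Such a constant is available here too, without induction. The formula for $W$ defines a locally absolutely continuous function on all of $[0,t_c^F)$, and \eqref{eq:key} holds on every attack-free interval. During a blackout before $t_c^F$, the gain $\gamma$ is constant and at most $g:=\gamma(\tau)$, and
\[
\dot\bQ=\gamma(\bP-\bQ),\qquad\dot\bP=(\gamma-k_v)(\bP-\bQ)+\gamma\Lap\bw,
\]
where $\boldsymbol{\sigma}$ is now a value of $\sign(\bv)$. We have $\|\bP-\bQ\|_\Xi\leq\sqrt{3W}$ and $\|\Lap\bw\|_\Xi\leq\omega:=\|\Lap\|_\infty(\bar d+\eta)$. As $\sqrt W$ is a norm of $(\bP,\bQ)$, its derivative during a blackout is at most $3(g+k_v)\sqrt W+g\omega$. With total outage $D=t_c^F-t_c$, Gr\"onwall's inequality gives
\[
\sqrt{W(t)}\leq e^{3(g+k_v)D}\left(\sqrt{W(0)}+g\omega D\right),\quad t<t_c^F.
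\]
\end{remark}

\begin{remark}\label{rem:after}
Since $\dot\bv=\bw-k\bP$ is bounded on $[\tau,t_c^F)$, the state has a limit at $t_c^F$, at which $\bZ_1=\bZ_2=\mathbf{0}$. Afterwards $\gamma=0$ and $\bS=\bZ_2$, so \eqref{eq:sign} gives $\frac{d}{dt}\|\bZ_2\|_\Xi^2\leq0$ while $\zeta=1$. Agreement therefore persists until the next attack. The last sentence of the proof in \cite{gks} asserts invariance for all later times. That assertion is not part of the theorem, and Section~\ref{sec:examples} shows that it can fail during a later attack.
\end{remark}

\section{Examples}\label{sec:examples}
Two cases that can be solved by hand show the limits of these statements. In both, $N=2$ and $a_{12}=a_{21}=1/2$, so $a(\hat{\Lap})=\lambda_{\max}(\Xi)=1/2$ and $\kappa=k$. Write $e=x_1-x_2$.

First, take $c=2$ and $\eta=\bar d=0$, with no attacks. Then $\ddot e=-k\gamma(\dot e+\gamma e)$, and the entries of the correction are $\mp\ddot e/2$. The function $e=\operatorname{Re}(r^p)$ is a solution whenever
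\[
p^2-(1+2k)p+4k=0.
\]
For $1\leq k\leq2$ the roots are nonreal, with real part $k+1/2$. The correction thus oscillates with amplitude proportional to $r^{k-3/2}$. In this range it vanishes for $k>3/2$, as Corollary~\ref{cor:endpoint} predicts. It has no limit for $k=3/2$ and is unbounded for $k<3/2$. Hence the threshold for $\kappa$ in \eqref{eq:gains} cannot be lowered in general when $c=2$.

Next, take $\bar d>0$ and any gains satisfying \eqref{eq:gains}, with $x_1(0)=x_2(0)$ and $v_1(0)=v_2(0)=1$. Let a single attack begin at $t_1^s>t_c$, with no disturbance before it. Motion at unit velocity is a Filippov solution up to $t_1^s$. During the attack, let $d_1=-d_2=\bar d$. Both velocities stay positive for some time, so the sign terms cancel in $\ddot e$, leaving $\ddot e=-k_v\dot e+2\bar d$. Agreement is lost immediately after $t_1^s$, which explains the restriction in Remark~\ref{rem:after}.

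\section{Conclusions}
The consensus theorem of \cite{gks} follows, under its original hypotheses, from the absence of finite escape and one differential inequality on the last attack-free interval. Earlier attacks shift the deadline and change the constants, but they do not affect the gain conditions or the guaranteed exponents. The same inequality shows that the consensus correction vanishes at the deadline for all $c\geq2$. Attack sequences that accumulate at the deadline are excluded by the frequency bound and would require a different argument.

\end{document}
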